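\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newcommand{\fB}{\mathcal B}
\newcommand{\tB}{\widetilde{\mathcal B}}
\newcommand{\fH}{\mathcal H}
\newcommand{\fG}{\mathcal G}
\newcommand{\fE}{\mathcal E}
\newcommand{\sR}{\mathbb R}
\newcommand{\sN}{\mathbb N}
\newcommand{\sK}{\mathbb K}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathrm i}
\newcommand{\D}{\,\mathrm d}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Approximation of Functionals by Neural Networks\\ with the Optimal Number of Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many parameters a ReLU network needs to approximate functionals in the Barron spectral spaces of Yang and Xiang. Their error bound $O(1/\sqrt m)$, where $m$ counts hidden nodes, is improved under the same hypothesis to $O(1/\sqrt P)$, where $P$ counts all nonzero parameters. More generally, for smoothness $s$ and an error norm of order $r<\min(s,3/2)$, the exact order is $m^{-\min(1/2,s-r)}+P^{-\min(1,s-r)/2}$ with one hidden layer, and $P^{-\min(1/2,s-r)}$ with two or more. We also treat non-periodic functionals and arbitrary input distributions.
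\end{abstract}

\section{Introduction}

Neural networks are widely used to learn maps whose input is a function, such as energies and solution operators of partial differential equations (PDEs) \cite{chen,deeponet}. The basic case is that of a functional $f(v)$, where $v=\sum_i b_i\Phi_i$ is described by infinitely many coefficients. A single hidden node may then have arbitrarily many incoming weights. Hence a bound on the number of nodes does not by itself bound the cost of the network.

Yang and Xiang \cite{yx} introduced Barron spectral spaces $\fB_s$ and Hilbert spaces $\fH_r$ of functionals, following the method of Barron \cite{barron}. Their main theorem states that every $f\in\fB_2$ has an approximation $f_m$ with one hidden layer of $m$ ReLU nodes such that
\begin{equation}\label{old}
\|f-f_m\|_{\fH_1}\le 4\sqrt5\,\|f\|_{\fB_2}/\sqrt m .
\end{equation}
This network has $O(mN_{f,m})$ parameters, where $N_{f,m}$ is the largest number of coefficients read by a node. The theorem does not bound $N_{f,m}$. One can enforce $N_{f,m}\le\sqrt m$ by discarding high frequencies, and then \eqref{old} gives the error $O(P^{-1/3})$ with $P$ parameters.

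Most related results also count nodes. For functions of $d$ variables, Siegel and Xu \cite{sx} obtained the rate $m^{-1/2}$ from half a derivative of spectral smoothness, with constants depending on $d$. Building on Bresler and Nagaraj \cite{bn}, Liao and Ming \cite{lm} proved the dimension-free $L^2$ rate $m^{-s}$ for $0<s\le1/2$ and a corresponding lower bound; see \cite{lmy} for $L^p$ and $L^\infty$. Each node in these networks may read all $d$ variables. The rates for infinite dimensional inputs in \cite{korolev,ys,cao} are likewise expressed through the width.

Two works count nonzero weights. Ma and Yang \cite{my} obtained the rate $P^{-1/2-s/d}$, up to logarithms, with growing depth and constants depending on $d$. Klusowski and Barron \cite{kb} gave a dimension-free bound: under a third spectral moment, $m$ squared ReLU nodes with $\sqrt m$ inner weights each achieve the $L^2$ error $O(m^{-1/2})$. This is again $O(P^{-1/3})$.

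The contributions of the present paper are the following.

$\bullet$ We find the exact order of approximation on $\fB_s$ with one hidden layer, jointly in the numbers of nodes and parameters, and the exact order in the number of parameters for every larger depth (Theorem \ref{main}). There are no logarithmic gaps, and the lower bounds allow weights of any magnitude.

$\bullet$ In particular, \eqref{old} holds with $m$ replaced by the total number of parameters and with $4\sqrt5$ replaced by $1$ (Theorem \ref{explicit}). The exponent $1/2$ cannot be improved by any method based on linear measurements of the input (Theorem \ref{encoder}).

$\bullet$ We obtain the rate $P^{-1/2}$ for non-periodic functionals and every input distribution (Theorem \ref{real}). In $L^2$, a spectral moment of order $3/2$ suffices with one hidden layer, and a first moment suffices with two.

\section{Barron Spectral Spaces and Networks for Functionals}

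Let $\Omega$ be a Banach space of functions with Schauder basis $\{\Phi_i\}_{i\ge1}$. As in \cite{yx}, we consider functionals of $v=\sum_ib_i\Phi_i$ with $|b_i|<1/2$, and regard them as functions of $b=(b_i)$. All our functionals are real and extend continuously to
\[
Q=[-\tfrac12,\tfrac12]^{\sN}
\]
with the product topology. The extension is unique, since finitely supported sequences are dense. Let $\lambda$ be the product Lebesgue measure on $Q$, and let $\sK$ be the set of finitely supported integer sequences. We write $|\xi|_0$ for the number of nonzero entries of $\xi$, and $e_j$ for the $j$-th unit vector.

\begin{defi}[Spaces of functionals]
For $k\in\sK$ put $a_k(f)=\int_Qf(b)e^{-2\pi\I k\cdot b}\D\lambda$. The spaces $\fB_s$, $s>0$, and $\fH_r$, $r\ge0$, are defined by the norms
\[
\|f\|_{\fB_s}=\sum_{k\in\sK}\big(1+(2\pi|k|_1)^s\big)|a_k(f)|,\qquad
\|f\|_{\fH_r}^2=\sum_{k\in\sK}\big(1+(2\pi|k|_1)^{2r}\big)|a_k(f)|^2 .
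\]
\end{defi}

In \cite{yx} the coefficients are defined through an assumed decomposition of $f$ into finite dimensional terms. We do not need that assumption. A functional in the Barron spectral space of \cite{yx} is the sum of an absolutely convergent Fourier series, so it belongs to our $\fB_s$ with the same coefficients and norm.

\begin{defi}[Error norms]
For a Borel probability measure $\mu$ on $Q$, let $W^0(\mu)=L^2(\mu)$ and
\[
\|u\|_{W^1(\mu)}^2=\int_Q\Big(u^2+\sum_i|\partial_iu|^2\Big)\D\mu .
\]
The latter is taken to be infinite unless the partial derivatives, one-sided on the faces of $Q$, exist $\mu$-almost everywhere. An \emph{error norm of order $r$} is either $X=\fH_r$ with $0\le r<3/2$, or $X=W^r(\mu)$ with $r\in\{0,1\}$.
\end{defi}

The proof of \eqref{old} in \cite{yx} identifies the $\fH_1$ norm of a node with its $W^1(\lambda)$ norm. These differ: $\ReLU(b_1)$ is not periodic and has infinite $\fH_1$ norm. We therefore prove the main theorem in both norms.

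\begin{defi}[Networks]
The \emph{size} of a feedforward ReLU network is the number of its nonzero weights plus the number of its hidden nodes, each of which carries one bias. Only the output constant is not counted. Let $\fG_L(P)$ be the set of networks with at most $L$ hidden layers and size at most $P$. Let $\fG(m,P)$ consist of the members of $\fG_1(P)$ of the form
\begin{equation}\label{net}
g(b)=c_0+\sum_{j=1}^{n}\gamma_j\ReLU\Big(\sum_iw_{ij}b_i-t_j\Big),\qquad n\le m .
\end{equation}
For a normed space $\mathcal F$ and a set $\fG$ of networks, put
\[
\fE(\mathcal F,\fG,X)=\sup_{\|f\|_{\mathcal F}\le1}\ \inf_{g\in\fG}\|f-g\|_X .
\]
\end{defi}

Throughout, $m,P$ are positive integers. The positive constants $c,C$ depend only on $r$ and $s$ unless we say otherwise.

\section{Approximation of Functionals with a Given Number of Parameters}

Our main result is the following. All proofs are in Section \ref{sec:proofs}.

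\begin{thm}\label{main}
Let $X$ be an error norm of order $r$, let $\alpha=s-r>0$, and let $L\ge2$. Then
\begin{align}
\fE(\fB_s,\fG(m,P),X)&\le C\big(m^{-\min(1/2,\,\alpha)}+P^{-\min(1/2,\,\alpha/2)}\big),\label{shallow}\\
\fE(\fB_s,\fG_L(P),X)&\le C\,P^{-\min(1/2,\,\alpha)}.\label{deep}
\end{align}
For $X=\fH_r$ and for $X=W^r(\lambda)$, both inequalities also hold in the reverse direction, with $c$ in place of $C$.
\end{thm}

Consider the norm $\fH_1$ of \eqref{old}. With one hidden layer, the rate $m^{-1/2}$ in the number of nodes holds exactly when $s\ge3/2$, and the rate $P^{-1/2}$ in the number of parameters holds exactly when $s\ge2$. A second hidden layer lowers the latter threshold to $3/2$, and it doubles the exponent for $1<s\le 3/2$. Further layers do not improve the order. For $L^2$ errors, the upper bound in terms of $m$ alone is essentially that of \cite{lm}.

In the setting of \eqref{old} we have explicit constants and control of the weights.

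\begin{thm}\label{explicit}
Let $f\in\fB_2$, and let $X=\fH_1$ or $X=W^1(\mu)$. There is a network \eqref{net} of size at most $P$ such that
\[
\|f-g\|_X\le\frac{\|f\|_{\fB_2}}{\sqrt P}.
\]
Moreover, $|c_0|\le\|f\|_{\fB_2}$, $\sum_j|\gamma_j|\le2\|f\|_{\fB_2}$ and $|t_j|\le1$, and each $w_j=(w_{ij})_i$ equals $k/|k|_1$ for some $k\ne0$ with $a_k(f)\ne0$.
\end{thm}

These conditions imply the constraints on the weights imposed in \cite{yx}. Taking $P=m$ thus gives the main theorem of that paper with $m$ parameters instead of $O(mN_{f,m})$.

The limit $1/2$ on the exponents does not depend on the activation or the architecture.

\begin{thm}\label{encoder}
Let $f(b)=\frac1{8m}\sum_{i=1}^{8m}\cos2\pi b_i$, so that $\|f\|_{\fB_s}=1+(2\pi)^s$. For all $w_1,\dots,w_m\in\ell^1$ and every Borel function $G:\sR^m\to\sR$,
\[
\|f-G(w_1\cdot b,\dots,w_m\cdot b)\|_{L^2(\lambda)}\ge\frac1{34\sqrt m}.
\]
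\end{thm}

\section{Removing the Periodicity of the Functionals}

Members of $\fB_s$ are periodic in every $b_i$, which excludes all nonzero linear functionals. To include them we allow real frequencies.

\begin{defi}
The space $\tB_s$ consists of the real functionals of the form
\[
f(b)=\int_{\ell^1}e^{\I\omega\cdot b}\,\nu(\mathrm d\omega),\qquad b\in Q,
\]
where $\nu$ is a complex Borel measure with $\int(1+|\omega|_1)^s\D|\nu|<\infty$. The norm is the infimum of this integral over all such $\nu$.
\end{defi}

This space contains $\fB_s$ and the usual spectral Barron spaces on finite dimensional cubes. A frequency may now have infinitely many nonzero entries.

\begin{thm}\label{real}
Let $r\in\{0,1\}$, $\alpha=s-r>0$ and $L\ge2$.

\textbf{(i)} For every Borel probability measure $\mu$ on $Q$,
\begin{align}
\fE(\tB_s,\fG_1(P),W^r(\mu))&\le CP^{-\min(1/2,\,\alpha/3)},\label{rs}\\
\fE(\tB_s,\fG_L(P),W^r(\mu))&\le CP^{-\min(1/2,\,\alpha/2)}.\label{rd}
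\end{align}
These bounds are attained with all parameters at most $CP$ in absolute value.

\textbf{(ii)} For $\mu=\lambda$, inequality \eqref{rd} can be reversed up to a constant. So can \eqref{rs} if $\alpha\ge3/2$.

\textbf{(iii)} Let $B\ge1$ and $P\ge2$, and let $\fG_1^B(P)$ consist of the networks in $\fG_1(P)$ with all parameters at most $P^B$ in absolute value. There is a measure $\mu$ such that
\[
\fE(\tB_s,\fG_1^B(P),W^r(\mu))\ge c(s,B)\,P^{-\alpha/3}(\log P)^{-s/2}.
\]
\end{thm}

\section{Proofs of Theorems \ref{main}--\ref{real}}\label{sec:proofs}

The proof of Theorem \ref{main} has three steps.

\textbf{(i)} We write $f$ as an average of periodic triangle waves, and sample each wave at a rate inversely proportional to its cost. This gives the upper bounds and Theorem \ref{explicit}.

\textbf{(ii)} We construct a test function orthogonal to all functions of $m$ given linear forms. This gives Theorem \ref{encoder}, and hence the lower bounds with exponent $1/2$.

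\textbf{(iii)} We take a difference in a coordinate that few nodes read. This removes all the other nodes and gives the remaining lower bounds.

\subsection{Upper bounds in Theorem \ref{main} and proof of Theorem \ref{explicit}}

The first lemma is a form of Maurey's lemma \cite{pisier,barron} for terms with unequal costs. Representing a cosine as an average of piecewise linear waves is an idea of \cite{bn}, and frequency dependent sampling of such waves is used in \cite{lm,lmy}.

\begin{lem}\label{sample}
Let $H$ be a separable Hilbert space, and let $(\phi,\kappa)$ be a random element of $H\times[\kappa_0,\infty)$, where $\kappa_0>0$. Suppose that $\E\|\phi\|<\infty$ and
\[
\varepsilon^2:=\E\big[\|\phi\|^2\min(1,\kappa)\big]<\infty .
\]
Then any event of probability one contains a finite, possibly empty, list of realizations $(\phi_l,\kappa_l)$ such that
\[
\sum_l\kappa_l\le1,\qquad\Big\|\E\phi-2\sum_l\kappa_l\phi_l\Big\|\le2\varepsilon .
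\]
\end{lem}

\begin{proof}
We may assume $\varepsilon>0$. Let $(\phi_l,\kappa_l)$ be the points of a Poisson process whose intensity has density $\mathbf 1_{\kappa\le1}/(2\kappa)$ with respect to the law of $(\phi,\kappa)$. This intensity is finite. Put $S=2\sum_l\kappa_l\phi_l$. By Theorem \ref{poisson} in the Appendix,
\[
\E\sum_l\kappa_l\le\tfrac12,\qquad \E S=\E[\phi\mathbf 1_{\kappa\le1}],\qquad
\E\|S-\E S\|^2=2\E[\kappa\|\phi\|^2\mathbf 1_{\kappa\le1}].
\]
Jensen's inequality gives $\|\E\phi-\E S\|^2\le\E[\|\phi\|^2\mathbf 1_{\kappa>1}]$, so $\E\|\E\phi-S\|^2\le2\varepsilon^2$. Thus $\sum_l\kappa_l+\|\E\phi-S\|^2/(4\varepsilon^2)$ has mean at most $1$, and is at most $1$ with positive probability.
\end{proof}

To estimate $\varepsilon$ we use, for $K,M\ge1$ and $a>0$,
\begin{equation}\label{elem}
K^{-2\alpha}\min(1,K^a/M)\le M^{-\min(1,\,2\alpha/a)} .
\end{equation}
This follows from $\min(1,x)\le x^\vartheta$ with $\vartheta=\min(1,2\alpha/a)$.

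Let $\Lambda$ be the $2\pi$-periodic function equal to $\pi/2-|x|$ on $[-\pi,\pi]$. Its Fourier series is
\[
\Lambda(x)=\frac4\pi\sum_{j\ge1\text{ odd}}\frac{\cos jx}{j^2}.
\]
Let $U$ have density $\frac12\cos u$ on $[-\pi/2,\pi/2]$, independently of all other random variables. Then $U$ is symmetric, $\E\cos U=\pi/4$, and $\E\cos jU=0$ for odd $j\ge3$. Therefore
\begin{equation}\label{cos}
\E\Lambda(x-U)=\cos x .
\end{equation}

\begin{lem}\label{wave}
Let $\xi$ be finitely supported, $R=|\xi|_1$, $n=\lceil R/\pi\rceil+1$, and $\psi(b)=\Lambda(\xi\cdot b+\theta)$.

\textbf{(i)} On $Q$, $\psi$ is a network \eqref{net} with at most $n$ nodes and size at most $n(|\xi|_0+2)$. It has $w_j=\xi/R$, $|t_j|\le1$, $|\gamma_j|\le2R$, $\sum_j|\gamma_j|\le(2n-1)R$ and $|c_0|\le(\pi+R)/2$.

\textbf{(ii)} On $Q$, $\psi$ is also a network with two hidden layers and size at most $|\xi|_0+1+3n$.

\textbf{(iii)} We have $|\psi|\le\pi/2$, and $|\nabla\psi|_2\le R$ off the break hyperplanes. If $\xi=2\pi k$ with $0\ne k\in\sK$, then $\|\psi\|_{\fH_r}\le CR^r$ for $r<3/2$, and $\|\psi\|_{\fH_1}^2=\pi^2/12+R^2$.
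\end{lem}

\begin{proof}
If $\xi=0$, then $\psi$ is constant. Otherwise put $y=\xi\cdot b/R\in[-\frac12,\frac12]$. The function $\Lambda(Ry+\theta)$ has slopes $\pm R$ and at most $n-1$ break points $t_j$ in $(-\frac12,\frac12)$. Hence
\[
\psi=c_0\pm R\ReLU(y+1)+\sum_j\pm2R\ReLU(y-t_j).
\]
Evaluating at $y=-\frac12$ bounds $c_0$, which proves (i). For (ii), compute $\ReLU(y+1)=y+1$ in one node and feed it to a second layer of at most $n$ nodes. The pointwise bounds in (iii) are clear. The others follow from
\[
\|\psi\|_{\fH_r}^2=\frac8{\pi^2}\sum_{j\ge1\text{ odd}}j^{-4}\big(1+(jR)^{2r}\big).\qedhere
\]
\end{proof}

We apply Lemma \ref{sample} to random multiples $\phi$ of $\Lambda(\xi\cdot b+\theta-U)$ with $\E\|\phi\|_X<\infty$. Their mean in $X$ equals their pointwise mean. For $\fH_r$ and $W^0(\mu)$, this follows from the embedding into $L^2$. For $W^1(\mu)$, identify $u$ with $(u,\nabla u)\in L^2(\mu;\sR\oplus\ell^2)$. Since $U$ has a density, a fixed $b$ almost surely lies on no break hyperplane. By Fubini's theorem, almost every $\phi$ is then differentiable $\mu$-almost everywhere. When $r=1$, the Lipschitz constant of $\phi$ will be integrable, so dominated convergence gives $\E\nabla\phi(b)=\nabla\E\phi(b)$ for every $b$.

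\begin{proof}[Proof of \eqref{shallow} and \eqref{deep}]
Write $f=a_0+\sum_{k\ne0}|a_k|\cos(2\pi k\cdot b+\theta_k)$, and put $Z=\|f\|_{\fB_s}-|a_0|$. We may assume $Z>0$. With $K=|k|_1$ and $R=2\pi K$, draw $k\ne0$ with probability $(1+R^s)|a_k|/Z$ and set
\begin{equation}\label{atom}
\phi(b)=\frac Z{1+R^s}\,\Lambda(2\pi k\cdot b+\theta_k-U).
\end{equation}
By \eqref{cos} and Lemma \ref{wave}, $\E\phi=f-a_0$ and $\|\phi\|_X\le CZK^{-\alpha}$.

Since $k$ has integer entries, $|k|_0\le K$. With one hidden layer, $\phi$ therefore has at most $2K+1\le3K$ nodes and size at most $(2K+1)(K+2)\le9K^2$. Apply Lemma \ref{sample} with
\[
\kappa=3K/m+9K^2/P .
\]
The condition $\sum_l\kappa_l\le1$ ensures that $g=a_0+2\sum_l\kappa_l\phi_l$ lies in $\fG(m,P)$. By \eqref{elem},
\[
\varepsilon^2\le CZ^2\big(m^{-\min(1,2\alpha)}+P^{-\min(1,\alpha)}\big),
\]
which proves \eqref{shallow}. With two hidden layers, $\phi$ has size at most $7K+4\le11K$. The same argument with $\kappa=11K/P$ proves \eqref{deep}.
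\end{proof}

\begin{proof}[Proof of Theorem \ref{explicit}]
Use \eqref{atom} with $s=2$ and $\kappa=9K^2/P=9R^2/(4\pi^2P)$. Since $R\ge2\pi$, we have $\pi^2/4+R^2\le\frac{17}{16}R^2$. Thus $\|\phi\|_X^2\le\frac{17}{16}Z^2R^{-2}$ in both norms. Lemma \ref{sample} gives $g=a_0+2\sum_l\kappa_l\phi_l$ of size at most $P$ with
\[
\|f-g\|_X^2\le4\varepsilon^2\le\frac{153}{16\pi^2}\,\frac{Z^2}P\le\frac{Z^2}P .
\]
Also $(4K+1)R\le R^2$ and $\pi+R\le R^2$. By Lemma \ref{wave}(i), the outer weights of each $\phi_l$ have absolute sum at most $Z$, and its constant has absolute value at most $Z/2$. The constraints on $g$ follow from $\sum_l\kappa_l\le1$.
\end{proof}

\subsection{Proof of Theorem \ref{encoder}}

Put $N=8m$ and $F=Nf$. By Fubini's theorem we may fix all $b_i$ with $i>N$. It then suffices to prove
\begin{equation}\label{goal}
\|F-G(Wb)\|_{L^2((-1/2,1/2)^N)}\ge\frac{\sqrt m}{3\sqrt2}
\end{equation}
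for every matrix $W$ with $N$ columns and at most $m$ rows, because $24\sqrt2<34$. We may assume that the rows are independent and that $G(Wb)\in L^2$. By density in $L^2$ of the image measure, we may also assume that $G$ is $C^1$.

\emph{A vector field tangent to the kernel of $W$.} On the open cube, let
\[
\rho_i=\cos\pi b_i,\qquad D=\operatorname{diag}(\rho_i),\qquad
u_i=\rho_i\sin2\pi b_i=\tfrac12(\sin3\pi b_i+\sin\pi b_i).
\]
Then $D\nabla F=-2\pi u$, $|u_i|\le1$, $|u_i'|\le2\pi$ and $\int u_i^2=1/4$. Let $\Pi=\Pi(b)$ be the orthogonal projection onto $\ker(WD)$, so that
\[
\Pi^\perp:=I-\Pi=DW^T(WD^2W^T)^{-1}WD .
\]
If $W$ has no rows, take $\Pi=I$. Define $y=\Pi u$ and $V=Dy$. The field $V$ is smooth in the open cube, and $WV=0$.

\emph{Its Jacobian.} With $E_j=e_je_j^T$ we have $\partial_jD=(\rho_j'/\rho_j)E_jD$. Differentiating the formula for $\Pi^\perp$ gives
\[
\rho_j\,\partial_j\Pi=-\rho_j'\big(\Pi E_j\Pi^\perp+\Pi^\perp E_j\Pi\big).
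\]
Let $J=(\partial_jV_i)_{i,j}$ and $M=D^{-1}JD$. The $j$-th column of $M$ is
\begin{align*}
Me_j&=\rho_j'y_je_j+\rho_j\partial_jy\\
&=\rho_j'y_je_j+\rho_ju_j'\Pi e_j-\rho_j'(\Pi^\perp u)_j\Pi e_j-\rho_j'y_j\Pi^\perp e_j\\
&=(\rho_ju_j'+\rho_j'z_j)\,\Pi e_j,
\end{align*}
where $z=(\Pi-\Pi^\perp)u$. Since $|z|_2=|u|_2\le\sqrt N$, the Frobenius norm satisfies
\[
\|M\|_{\mathrm F}\le2\pi\sqrt N+\pi|z|_2\le3\pi\sqrt N .
\]

\emph{Integration by parts.} Suppose that a $C^1$ field on the open cube is $D$ times a bounded field and has bounded divergence. Then its divergence has integral zero. This follows from the divergence theorem on smaller cubes, since $\rho_i\to0$ at the faces $b_i=\pm\frac12$.

Apply this fact to $V\dv V-JV=D(y\tr M-My)$. Its divergence is $(\dv V)^2-\tr J^2=(\tr M)^2-\tr M^2$. We obtain
\begin{equation}\label{div}
\int(\dv V)^2=\int\tr M^2\le9\pi^2N .
\end{equation}
Next apply it to $(F-G(Wb))V$. Since $WV=0$,
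\[
\int(F-G(Wb))\dv V=-\int\nabla F\cdot V=2\pi\int u\cdot\Pi u .
\]
The matrix $\Pi$ is even in every variable, while $u_i$ is an odd function of $b_i$. So the off-diagonal terms integrate to zero, and
\[
\int u\cdot\Pi u=\int\sum_i(1-\Pi^\perp_{ii})u_i^2\ge\frac N4-m=m .
\]
By the Cauchy--Schwarz inequality and \eqref{div}, $2\pi m\le3\pi\sqrt{8m}\,\|F-G(Wb)\|_{L^2}$. This is \eqref{goal}. \qed

\subsection{Lower bounds in Theorem \ref{main}}

In this subsection $X=\fH_r$ or $X=W^r(\lambda)$. Consider
\[
f_n(b)=\cos2\pi(nb_1+b_2+\dots+b_{n+1}),\qquad\|f_n\|_{\fB_s}=1+(4\pi n)^s .
\]
Let $T_iu(b)=\frac12\big(u(b)-u(b+\frac12e_i)\big)$, with the shift taken modulo $1$. Then $T_if_n=f_n$ for $2\le i\le n+1$. We combine this operator with the standard count of linear pieces, as used in \cite{telgarsky,bn}.

\begin{lem}\label{osc}
Let $g$ be a network and $2\le i\le n+1$. Suppose that $T_ig$ has at most $n/4-1$ break points on every line parallel to $e_1$. Then $\|f_n-g\|_X\ge n^r/2$.
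\end{lem}

\begin{proof}
Let $h=1/(2n)$ and $u=T_i(f_n-g)=f_n-T_ig$. On $Q'=\{b\in Q:|b_1|\le\frac12-h\}$ define
\[
\Delta u(b)=u(b+he_1)-2u(b)+u(b-he_1).
\]
On each line parallel to $e_1$, the points within distance $h$ of a break point or an endpoint have measure at most $1/4$. At all other points $\Delta T_ig=0$, so $\Delta u=-4f_n$. The integral of $f_n^2\le 1$ over the line is $1/2$. Hence
\[
\|\Delta u\|_{L^2(Q')}^2\ge16\big(\tfrac12-\tfrac14\big)=4 .
\]
It remains to show that $\|\Delta u\|_{L^2(Q')}\le4n^{-r}\|f_n-g\|_X$. With shifts modulo $1$, the operator $\Delta T_i$ is a Fourier multiplier of modulus at most
\[
4\sin^2(\pi k_1h)\le4|\pi k_1h|^r\le4n^{-r}(2\pi|k|_1)^r .
\]
This settles the cases $\fH_r$ and $W^0(\lambda)$. For $W^1(\lambda)$, use
\[
\|\Delta u\|_{L^2(Q')}\le2h\|\partial_1u\|_{L^2(\lambda)}\le n^{-1}\|\partial_1(f_n-g)\|_{L^2(\lambda)}.\qedhere
\]
\end{proof}

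\begin{proof}[Completion of the proof of Theorem \ref{main}]
A member of $\fG(m,P)$ is a function of at most $\min(m,P)$ linear forms, and a member of $\fG_L(P)$ is a function of at most $P$. Since $\|\cdot\|_X\ge\|\cdot\|_{L^2(\lambda)}$, Theorem \ref{encoder} gives the lower bounds $c\min(m,P)^{-1/2}$ and $cP^{-1/2}$, respectively.

If Lemma \ref{osc} applies with the same $n$ to every $g\in\fG$, then normalizing $f_n$ gives $\fE(\fB_s,\fG,X)\ge cn^{-\alpha}$. Let $g\in\fG(m,P)$, and let $q_i$ be the number of nodes that read $b_i$. The operator $T_i$ annihilates all other nodes. So $T_ig$ has at most $2q_i$ break points on each line parallel to $e_1$.

Since $q_i\le m$, the lemma applies with $n=8m+4$, which gives $cm^{-\alpha}$. Now take $n=8\lceil\sqrt P\rceil$. Since $\sum_iq_i\le P$, some $i\in\{2,\dots,n+1\}$ satisfies
\[
2q_i\le2P/n\le n/32\le n/4-1 .
\]
This gives $cP^{-\alpha/2}$ and completes the reverse of \eqref{shallow}.

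Finally, let $g\in\fG_L(P)$ and $n=P+4$. One of $b_2,\dots,b_{n+1}$ is not read at all, and for it $T_ig=0$. This gives $cP^{-\alpha}$ and completes the reverse of \eqref{deep}.
\end{proof}

\subsection{Proof of Theorem \ref{real}}

The inequality $|k|_0\le|k|_1$ fails for real frequencies. We replace it by an exact representation of a plane wave on $Q$ through sparse plane waves. The construction is a variant of the Poisson estimator \cite{beskos}. Similar sampling is used in randomized Hamiltonian simulation, with bias in \cite{campbell} and without bias in \cite{tepai}.

\begin{lem}\label{sparse}
Let $\omega\in\ell^1$ and $K=1+|\omega|_1$. There are a real random variable $A$ and a finitely supported random sequence $\xi$, whose joint law depends measurably on $\omega$, such that
\[
e^{\I\omega\cdot b}=\E\big[Ae^{\I\xi\cdot b}\big]\qquad\text{for all }b\in Q.
\]
Moreover, $|A|\le C$, and $Y=1+|\xi|_1/K+|\xi|_0/K^2$ satisfies $\E Y^4\le C$. Here $C$ is absolute.
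\end{lem}

\begin{proof}
Fix a real, even, smooth function $\chi$ supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. Let
\[
h(x)=\chi(x)\big[\I x-K(e^{\I x/K}-1)\big].
\]
This function and its derivatives up to order six are bounded by $C/K$, and $h(-x)=\overline{h(x)}$. Hence $h(x)=\int e^{\I ux}p(u)\D u$, where $p$ is real and $|p(u)|\le CK^{-1}(1+|u|)^{-6}$. The signed measure $\eta=K\delta_{1/K}+p(u)\D u$ satisfies
\[
\int e^{\I ux}\,\eta(\mathrm du)=K+\I x\quad(|x|\le\tfrac12),\qquad|\eta|(\sR)=K+\|p\|_1 .
\]
Let $(j_l,u_l)$ be the points of a Poisson process on $\sN\times\sR$ with the finite intensity $\sum_j|\omega_j|\,\delta_j\otimes|\eta|$. Define
\[
\xi=\sum_lu_l\sgn(\omega_{j_l})e_{j_l},\qquad
A=e^{|\omega|_1\|p\|_1}\prod_l\frac{\mathrm d\eta}{\mathrm d|\eta|}(u_l).
\]
Then $|A|\le C$. By Theorem \ref{poisson},
\[
\E\big[Ae^{\I\xi\cdot b}\big]
=e^{|\omega|_1\|p\|_1}\exp\Big(\sum_j|\omega_j|\big(\I\sgn(\omega_j)b_j-\|p\|_1\big)\Big)=e^{\I\omega\cdot b}.
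\]
Finally, $Y-1\le\sum_l(|u_l|/K+K^{-2})$. For $1\le q\le4$, the $q$-th cumulant of this sum is
\[
|\omega|_1\int(|u|/K+K^{-2})^q\D|\eta|\le K\big(K(2K^{-2})^q+C/K\big)\le C .
\]
So its fourth moment is bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{real}(i)]
Let $0<\|f\|_{\tB_s}\le1$. Write $f=\int\cos(\omega\cdot b+\theta(\omega))\D|\nu|$ with $Z=\int K^s\D|\nu|\le2$, where $K=1+|\omega|_1$. Draw $\omega$ from $K^s|\nu|/Z$, then draw $(A,\xi)$ by Lemma \ref{sparse}, and set
\[
\phi(b)=ZK^{-s}A\,\Lambda(\xi\cdot b+\theta(\omega)-U).
\]
Since $A$ is real, \eqref{cos} and Lemma \ref{sparse} give $\E\phi=f$. By Lemma \ref{wave}, $\|\phi\|_{W^r(\mu)}\le CK^{-\alpha}Y$. The size of $\phi$ is at most $C_1K^aY^2$ for an absolute $C_1\ge1$, where $a=3$ for one hidden layer and $a=2$ for two.

Apply Lemma \ref{sample} with $\kappa=C_1K^aY^2/P$. The resulting network has size at most $P$, and \eqref{elem} gives
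\[
\varepsilon^2\le C\,\E\big[K^{-2\alpha}\min(1,K^a/P)\,Y^4\big]\le CP^{-\min(1,\,2\alpha/a)} .
\]
Every selected term has $\kappa_l\le1$, and so $|\xi|_1\le P$. The bound $CP$ on the parameters follows from the construction in Lemma \ref{wave} and $\sum_l\kappa_l\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{real}(ii) and (iii)]
Let $\mathcal I=\{2,\dots,n^2+1\}$ and $0<\tau\le1$. Let $b_1$ be uniform on $[-\frac12,\frac12]$, and let $b_i=\tau x_i$ for $i\in\mathcal I$. The $x_i$ are independent of each other and of $b_1$, and have mean zero and variance one. They are either all uniform or all Gaussian. Put
\[
f(b)=\sin(2\pi nb_1)\sin\Big(\frac1{n\tau}\sum_{i\in\mathcal I}b_i\Big),\qquad
\|f\|_{\tB_s}\le M_0:=(9n/\tau)^s .
\]
By symmetry, $\E[x_if\mid b_1]=\beta n^{-1}\sin2\pi nb_1$, where
\[
\beta=n\,\E[x_2\sin(x_2/n)]\,\big(\E\cos(x_2/n)\big)^{n^2-1}\ge\tfrac14 .
\]
The last bound uses $y\sin y\ge y^2-y^4/6$, $\cos y\ge1-y^2/2$ and $\E x_2^4\le3$. For a network $g$, let $g_i(b_1)=\E[x_ig\mid b_1]$. The $x_i$ are orthonormal, so Bessel's inequality gives
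\begin{equation}\label{bessel}
\E|\partial_1^r(f-g)|^2\ge\sum_{i\in\mathcal I}\int_{-1/2}^{1/2}\Big|\partial_1^r\Big(\frac\beta n\sin2\pi nb_1-g_i(b_1)\Big)\Big|^2\D b_1 .
\end{equation}

For (ii), let $b$ have law $\lambda$, so that $\tau=12^{-1/2}$, and take $n=\lceil\sqrt{2P}\rceil$. A network of size at most $P$ leaves at least $n^2/2$ of the coordinates in $\mathcal I$ unread, and $g_i=0$ for these. The right side of \eqref{bessel} is then at least $cn^{2r}$. Taking square roots and dividing by $M_0$ gives the lower bound $cP^{-\alpha/2}$. Theorem \ref{encoder} gives $cP^{-1/2}$ at every depth. This proves (ii).

For (iii), take Gaussian $x_i$, set the coordinates outside $\{1\}\cup\mathcal I$ to zero, and let $n=\lceil(8P)^{1/3}\rceil$. We use the formulas for $f$ and $g$ also outside $Q$. Let $g$ be a network \eqref{net} of size at most $P$, with $q_i$ nodes reading $b_i$. Gaussian integration by parts gives
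\[
g_i(b_1)=\sum_{j:\,w_{ij}\ne0}\tau\gamma_jw_{ij}\,\Psi\Big(\frac{w_{1j}b_1-t_j}{\sigma_j}\Big),\qquad
\sigma_j^2=\tau^2\sum_{l\in\mathcal I}w_{lj}^2,
\]
where $\Psi$ is the standard normal distribution function. Thus $g_i'$ is a linear combination of at most $q_i$ Gaussian densities. By Theorem \ref{zeros} it has at most $2q_i$ sign changes. Equal variances cause no difficulty, since sign changes persist under a small perturbation of the variances.

At least $n^2/2$ indices $i\in\mathcal I$ satisfy $q_i\le2P/n^2\le n/4$. Divide $[-\frac12,\frac12]$ into $n$ equal intervals. For each such $i$, the function $g_i$ is monotone on at least $n/2$ of them. On $[0,2\pi]$, the sine has positive $L^2$ distance from the monotone functions, and the cosine has positive $L^2$ distance from the functions of constant sign. By scaling, each of these intervals contributes at least $cn^{2r-3}$ to \eqref{bessel}. Hence
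\begin{equation}\label{gauss}
\E|\partial_1^r(f-g)|^2\ge c_1n^{2r}
\end{equation}
with an absolute constant $c_1>0$.

Now let $\tau^{-2}=\Gamma\log P$ with $\Gamma\ge2$, and let $\mu$ be the law of $b$ conditioned on $b\in Q$. The event $b\notin Q$ has probability at most $2n^2P^{-\Gamma/8}$. If $g/M_0\in\fG_1^B(P)$, then the $L^4$ norm of $\partial_1^r(f-g)$ under the unconditioned law is at most
\[
CM_0P^{2B+1}\le C\Gamma^{s/2}P^{2B+s+1}.
\]
By the Cauchy--Schwarz inequality, the event $b\notin Q$ contributes at most $C\Gamma^sP^{4B+2s+3-\Gamma/16}$ to the left side of \eqref{gauss}. For a large $\Gamma=\Gamma(s,B)$, this is at most $c_1/2$ for all $P\ge2$. Therefore
\[
\|f/M_0-g/M_0\|_{W^r(\mu)}\ge cn^r/M_0\ge c(s,B)P^{-\alpha/3}(\log P)^{-s/2}.\qedhere
\]
\end{proof}

\section{Applications to Energy Functionals and PDEs}

\subsection{Polynomial and integral functionals}

Taking the Fourier transform of $x\chi(x)$ shows that each coordinate $b_i$ has $\tB_s$ norm at most some $C_s\ge1$. The norm is submultiplicative, because $1+|\omega+\omega'|_1\le(1+|\omega|_1)(1+|\omega'|_1)$. Hence a polynomial of degree $q$ in $b$ whose coefficients have absolute sum $S$ has norm at most $C_s^qS$. This covers the examples $\sum_is_ib_i^3$ and $\sum_is_ib_ib_{i+1}$ of \cite{yx}, with $\sum_i|s_i|<\infty$.

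Suppose next that the $\Phi_i$ are continuous on $[0,1]^d$ and scaled so that $\sum_i|\Phi_i(x)|\le S$ for all $x$. Then $v(x)=\omega(x)\cdot b$ with $|\omega(x)|_1\le S$. So the functional $\int\sin v(x)\D x$ has $\tB_s$ norm at most $(1+S)^s$.

By Theorem \ref{real} with $s=5/2$, one hidden layer with $O(\varepsilon^{-2})$ parameters approximates each of these functionals and its gradient to accuracy $\varepsilon$ in $L^2(\mu)$, for any input distribution $\mu$.

\subsection{Solving a PDE at a given point}

With the same scaling of the basis, let $-\Delta u=v$ in $(0,1)^d$ and $u=0$ on the boundary. If $G\ge0$ is the Green's function, then
\[
u(x_0)=\sum_ib_i\int G(x_0,y)\Phi_i(y)\D y .
\]
Comparison with $x_1(1-x_1)/2$ gives $\int G(x_0,y)\D y\le1/8$, so these coefficients have absolute sum at most $S/8$. The map $v\mapsto u(x_0)$ is therefore approximated in $W^1(\mu)$ with error $CS/\sqrt P$, where $C$ does not depend on $d$, $x_0$ or $\mu$.

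\section{Conclusions and discussion}

On the Barron spectral spaces $\fB_s$, we have determined the order of approximation in terms of the total number of parameters, at every depth. For $\fB_2$ and the norm $\fH_1$, a number of parameters of order $\varepsilon^{-2}$ is necessary and sufficient for accuracy $\varepsilon$.

These are existence results. The coordinates that a network reads depend on $f$, and we have not addressed how to find them from data. For the larger space $\tB_s$ with one hidden layer and $s-r<3/2$, our lower bound loses a logarithmic factor, uses a measure depending on $P$, and assumes polynomially bounded weights. We do not know whether these restrictions can be removed.

\appendix
\section{Known Theorems Used in the Proofs}

\begin{thm}[Campbell's formulas \cite{kingman}]\label{poisson}
Let $(x_l)$ be the points, counted with multiplicity, of a Poisson process with finite intensity $\varrho$. For bounded measurable complex $h$,
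\[
\E\prod_lh(x_l)=\exp\int(h-1)\D\varrho .
\]
For real $h\in L^q(\varrho)$, the $q$-th cumulant of $\sum_lh(x_l)$ is $\int h^q\D\varrho$.
\end{thm}

Expanding in an orthonormal basis gives the following consequence. If $h$ is square integrable with values in a separable Hilbert space, then $S=\sum_lh(x_l)$ satisfies $\E S=\int h\D\varrho$ and $\E\|S-\E S\|^2=\int\|h\|^2\D\varrho$.

\begin{thm}[\cite{kmv}]\label{zeros}
A nontrivial linear combination of $q$ Gaussian densities on $\sR$ with distinct variances has at most $2(q-1)$ real zeros.
\end{thm}

\end{document}
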